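# Locally bagged cross-validation: bandwidth selection in nonparametric regression from a near-minimal number of responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Bagged cross-validation selects bandwidths on small subsamples and rescales them, which requires knowing the rate of the optimal bandwidth. This paper determines, up to logarithmic factors, how many responses must be inspected when no smoothness is assumed and the covariates are available. We consider the Nadaraya–Watson estimator with a Gaussian or compactly supported kernel and a bandwidth grid of polynomial size and range. The covariates have an arbitrary distribution on a cube of fixed dimension. The responses are bounded, with conditional variance bounded away from zero.

We construct a selector from subsamples drawn inside single smoothing windows, with no rescaling. Up to logarithmic factors, it reads $T\le n$ responses on average, and with high probability the root mean integrated squared error of the full-sample estimator at the selected bandwidth is within $T^{-1/2}$ of the best value on the grid. For the Gaussian kernel, a sorted file and a grid of polylogarithmic size, the expected computing time has the same order as the number of responses read. For that kernel we also show that the rate $T^{-1/2}$ cannot be improved, and that subsamples drawn independently of the data cannot do better than $\min(1,\sqrt n/T)$. Both lower bounds hold for $T$ up to a small multiple of $n/\log n$.

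*Keywords:* bagging, cross-validation, multilevel Monte Carlo, Nadaraya–Watson, oracle inequality, sublinear algorithms

## 1 Introduction

The accuracy of a kernel regression estimator depends mainly on its bandwidth. Leave-one-out cross-validation finds an asymptotically optimal bandwidth without being told how smooth the regression function is (Härdle and Marron, 1985). Its drawback for large samples is cost. Even with binning (Fan and Marron, 1994), it processes every observation.

Subsampling is the usual way around this. Partitioned and bagged cross-validation were developed for density estimation by Marron (1987), Hall and Robinson (2009), Bhattacharya and Hart (2016) and Barreiro-Ures et al. (2021b). Our starting point is the regression version of Barreiro-Ures et al. (2021a). They cross-validate on $N$ random subsamples of size $r$, average the bandwidths and multiply by $(r/n)^{1/5}$. Fang et al. (2026) transfer tuning parameters by similar scaling laws. These methods give up the adaptivity of cross-validation, since a jump, a boundary effect or a lower-dimensional design can change the exponent. It is therefore natural to ask how much of a large sample must be inspected to obtain a bandwidth that is nearly optimal for the whole sample, whatever the design and the regression function.

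The closest results that we know come from learning theory, where the covariates are available and the responses read are counted. Maron and Moore (1994) proposed evaluating leave-one-out errors at randomly drawn points. Blum and Hu (2018) showed that the squared loss of a weighted nearest neighbour rule can be estimated within $\pm\epsilon$ from $O(\epsilon^{-2})$ responses, proved that this order is necessary, and applied the result to tuning. Backurs et al. (2020) obtained the order $\epsilon^{-2}$ for approximating the smallest error in a family of Nadaraya–Watson rules. To be nearly optimal, however, a selector needs $\epsilon$ below the optimal mean integrated squared error $M^*$. These bounds then ask for $(M^*)^{-2}$ responses, which is no saving for twice differentiable functions in dimension $d\le4$.

We show that about $1/M^*$ responses suffice. The assumptions are bounded covariates of fixed dimension, bounded responses with variance bounded below, a Gaussian or compactly supported kernel, and a polynomial grid. In regular models, $1/M^*$ is the order of the number of observations in a single smoothing window. Selecting the bandwidth then costs about as much as evaluating the estimator at polylogarithmically many points.

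Table 1 gives the number of responses associated with a guarantee that the root mean integrated squared error is within $\theta$ of the best. The last two columns correspond to the usual estimation rates for $d=1$ and $d=4$.

| Method | General $\theta$ | $\theta=n^{-2/5}$ | $\theta=n^{-1/4}$ |
|---|---|---|---|
| Full cross-validation | $n$ | $n$ | $n$ |
| Additive estimates of each loss | $\min(n,\theta^{-4})$ | $n$ | $n$ |
| Data-independent subsamples (lower bound, Theorem 5.1) | $\sqrt n/\theta$ | $n^{9/10}$ | $n^{3/4}$ |
| Local bagging (Theorem 4.1) | $\theta^{-2}$ | $n^{4/5}$ | $n^{1/2}$ |
| Any selector (lower bound, Theorem 5.1) | $\theta^{-2}$ | $n^{4/5}$ | $n^{1/2}$ |

*Table 1. Responses read, up to logarithmic factors. The lower bounds are for the Gaussian kernel.*

The method never estimates a cross-validation score. It estimates the difference of two scores, one window at a time. Inside a window, the sampling error of this difference is small whenever both fits are accurate there. We combine many windows examined briefly with a few examined thoroughly, in a way that preserves this property.

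Several ingredients are borrowed. Examining randomly chosen cells is a device of active property testing (Balcan et al., 2012; Blum and Hu, 2018). The telescoping sum is that of multilevel Monte Carlo (Heinrich, 2001; Giles, 2008). The bound on column sums of the weights follows the idea of Stone (1977). The random denominator is linearized as in Barreiro-Ures et al. (2021a).

Section 2 sets out the model. Section 3 gives the properties of cross-validation that we need. Section 4 defines the selector and states the main theorem. Section 5 treats the choice of the budget and the lower bounds, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Regression model and Nadaraya–Watson estimator

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X\in\mathbb R^d$ has distribution $\mu$. Write
$$m(x)=E(Y\mid X=x),\qquad \sigma^2(x)=\operatorname{var}(Y\mid X=x),$$
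and put $m_i=m(X_i)$ and $\varepsilon_i=Y_i-m_i$. The Nadaraya–Watson estimator is
$$\hat m_h(x)=\sum_{j=1}^nW_j(x)Y_j,\qquad W_j(x)=\frac{K\{(x-X_j)/h\}}{\sum_{t}K\{(x-X_t)/h\}},$$
with $0/0=0$. Let $\|\cdot\|$ be the norm of $L^2(\mu)$. The mean integrated squared error and its minimum over a grid $\mathcal H$ are
$$M_n(h)=E\|\hat m_h-m\|^2,\qquad M^*=\min_{h\in\mathcal H}M_n(h).$$

A selector may use all the covariates. Its cost is the number of responses that it reads.

Statements about computing time refer to a file sorted by the covariates, with real arithmetic and exponentials at unit cost. For $d=1$ this is ordinary sorting. For $d>1$ it is Morton order, obtained by interleaving binary digits, in which every dyadic cube occupies a contiguous block. Sorting does not involve the responses and is not counted.

## 3 Cross-validation

Let $W=W(h)$ be the matrix of leave-one-out weights, so that $\hat m_h^{(-i)}(X_i)=\sum_jW_{ij}Y_j$ and $W_{ii}=0$. The cross-validation function and the corresponding risk given the design are
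$$CV(h)=\frac1n\sum_i\{\hat m_h^{(-i)}(X_i)-Y_i\}^2,$$
$$R(h)=\frac1n\sum_iE\big[\{\hat m_h^{(-i)}(X_i)-m_i\}^2\,\big|\,X_1,\dots,X_n\big].$$
Note that $ER(h)=M_{n-1}(h)$.

We split these sums into local pieces. A dyadic cube of level $t$ is a half-open cube of the standard partition of $[0,1)^d$ into cubes of side $2^{-t}$. Put $\lambda=\lceil\log n\rceil$. For a dyadic cube $P$, let $|P|$ be the number of design points in it, and let $P^+$ be the concentric half-open cube whose side is $2\lambda+1$ times as long.

Given $h\le1$, define $l=l(h)$ by $2^{-l}\le h<2^{1-l}$.

- An *$h$-cell* is a dyadic cube of level $l$ containing a design point. We identify it with the set of indices in it. The number of $h$-cells is $J(h)$.
- For an $h$-cell $Q$, let $P(Q)$ be the smallest dyadic cube that contains the cube $Q$ and at least two design points.
- The *window* of $Q$ is $B(Q)=\{j:X_j\in P(Q)^+\}$. It is a union of $h$-cells.

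For $i\in Q$, let $w_{ij}$ be the Nadaraya–Watson weights at $X_i$ computed from $B(Q)\setminus\{i\}$ only, with $w_{ij}=0$ for all other $j$.

### 3.1 Finite-sample results

We use the following assumptions.

- **A1.** Either $K(u)=\exp(-|u|^2/2)$, or $K$ is measurable, nonnegative, bounded, compactly supported and bounded away from zero on $[-1,1]^d$.
- **A2.** $X\in[0,1)^d$ and $Y\in[0,1]$.
- **A3.** $\sigma^2(x)\ge\sigma_0^2>0$ for all $x$.
- **A4.** For a fixed $\alpha>0$, $\mathcal H$ is a deterministic subset of $[n^{-\alpha},1]$ with at most $n^\alpha$ elements.

After a change of scale, A1 covers the uniform and Epanechnikov kernels. The function $m$ need only be measurable, and $\mu$ may have atoms or be singular.

Throughout, $c$ and $C$ denote positive constants depending only on $d$, $K$, $\alpha$ and $\sigma_0$, and $n$ exceeds such a constant. We write $u\lesssim v$ for $u\le C(\log n)^Cv$. A bound holds *with high probability* if, for each fixed $p$, it holds with probability at least $1-n^{-p}$, the constants being allowed to depend on $p$. Polynomially many such bounds therefore hold simultaneously.

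**Lemma 3.1.** *Under A1 and A2, the following hold for every design and every $h\in[n^{-\alpha},1]$.*

*(i) Each $h$-cell lies in the window of at most $A=2^d(l+1)(2\lambda+1)^d\lesssim1$ cells. In particular, $\sum_Q|B(Q)|\le An$.*

*(ii) Let $i\in Q$. Then $W_{ij}\le w_{ij}\le C/|Q|$ for $j\in B(Q)$, and $W_{ij}\le n^{-3}$ for $j\notin B(Q)$. The column sums and the operator norm of $W$ are $\lesssim1$.*

*(iii) $J(h)\lesssim\sum_Q|Q|/|B(Q)|$.*

Part (iii) allows the number of cells to be bounded by the risk, however irregular the design is.

**Lemma 3.2.** *Under A1–A4, for every design and $h\in\mathcal H$,*
$$J(h)\lesssim nR(h).\tag{1}$$
*Moreover, with high probability given the design,*
$$\Big|CV(h)-\frac1n\sum_i\varepsilon_i^2-R(h)\Big|\lesssim\sqrt{R(h)/n}.\tag{2}$$

**Lemma 3.3.** *Under A1–A4, with high probability, for all $h\in\mathcal H$,*
$$\big|\sqrt{R(h)}-\sqrt{M_n(h)}\big|+\big|\,\|\hat m_h-m\|-\sqrt{M_n(h)}\big|\lesssim n^{-1/2}.$$

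## 4 Locally bagged cross-validation bandwidth

Fix a budget $T\le n$ that is a power of two, and put $s=2\lambda^2+1$. Steps 1–4 estimate $CV(h)-CV(g)$ for two bandwidths $h<g$. For an $h$-cell $Q$ and $b\in\{h,g\}$, let $Q_b$ be the $b$-cell containing $Q$, and let $B_b=B(Q_b)$. Within a comparison, all draws are independent, uniform and with replacement.

*Step 1 (local subsample of order $k$).* Draw $k$ validation indices $i_1,\dots,i_k$ from $Q$. For each $b\in\{h,g\}$, draw $r_b=\lceil k|B_b|/|Q_b|\rceil$ training indices from $B_b$. Let $\tilde a_i^b$ be the Nadaraya–Watson fit at $X_i$, with bandwidth $b$, computed from those training draws that differ from $i$. Put
$$D_k(Q)=\frac1k\sum_{t=1}^k\big\{(\tilde a^h_{i_t}-Y_{i_t})^2-(\tilde a^g_{i_t}-Y_{i_t})^2\big\}.$$

*Step 2 (thresholding).* Let $z$ be the median of $s$ independent copies of $D_k(Q)$, and put
$$Z_k(Q)=\operatorname{sign}(z)\,(|z|-\lambda/k)_+ .$$
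Set $Z_{1/2}(Q)=0$.

*Step 3 (bagging over cells and sizes).* For each $k\in\{1,2,4,\dots,T\}$, draw $T/k$ indices from $\{1,\dots,n\}$, and let $Q_{k,1},\dots,Q_{k,T/k}$ be their $h$-cells. Put
$$\bar Z=\sum_k\frac kT\sum_{u=1}^{T/k}\big\{Z_k(Q_{k,u})-Z_{k/2}(Q_{k,u})\big\}.$$

*Step 4 (comparison).* Let $\hat\Delta(h,g)$ be the median of $s$ independent copies of $\bar Z$. The winner is $h$ if $\hat\Delta(h,g)\le0$, and $g$ otherwise.

*Step 5 (selection).* Run a knockout tournament on $\mathcal H$ with $\lceil\log_2|\mathcal H|\rceil$ rounds. The winner is the *locally bagged bandwidth* $\hat h_T$.

The law of the draws depends on $(h,g)$ only through $(l(h),l(g))$. We use the same draws for all pairs with the same levels.

Both the range of sizes and the threshold play a role. A few large local subsamples can miss a narrow feature of $m$. Many small ones will find it, but each carries an error of order $1/k$ even where the two fits agree. Step 2 removes that error in such cells, and the differences in Step 3 correct the resulting bias.

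### 4.1 Finite-sample results

Let $E^*$ denote expectation over the draws, given the data. For an $h$-cell $Q$, put $\langle u,v\rangle_Q=|Q|^{-1}\sum_{i\in Q}u_iv_i$, with norm $\|\cdot\|_Q$. With $a^b_i=\sum_jw_{ij}(b)Y_j$, define
$$\Delta_Q=\|a^h-Y\|_Q^2-\|a^g-Y\|_Q^2,\qquad
\gamma_j^b=\frac1{|Q|}\sum_{i\in Q}w_{ij}(b)(Y_j-a_i^b)(a_i^b-Y_i),$$
$$\rho_Q=|\Delta_Q|+\|a^h-a^g\|_Q^2+\sum_{b\in\{h,g\}}|Q_b|\sum_j(\gamma_j^b)^2,\qquad
\rho=\sum_Q\frac{|Q|}n\rho_Q .$$
The selector does not compute these quantities. The next two lemmas hold for every data set.

**Lemma 4.1.** *Under A1, A2 and A4,*
$$E^*|D_k(Q)-\Delta_Q|\le C\big(\sqrt{\rho_Q/k}+1/k\big).$$

**Lemma 4.2.** *Under A1, A2 and A4, with probability at least $1-\exp(-s/8)$ over the draws,*
$$\big|\hat\Delta(h,g)-\{CV(h)-CV(g)\}\big|\lesssim\sqrt{\rho/T}+1/n.$$

The residuals $a_i^b-Y_i$ are typically of order one. Nevertheless, $\rho$ is no larger in order than the estimation risks.

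**Lemma 4.3.** *Under A1–A4, for every design, $\rho\lesssim R(h)+R(g)$ with high probability given the design.*

These lemmas give the main result.

**Theorem 4.1.** *Assume A1–A4. There is $\Gamma_n=C(\log n)^C$, with $C$ depending only on $d$, $K$, $\alpha$ and $\sigma_0$, such that the following hold for every power of two $T\le n$.*

*(a) For every design, with conditional probability at least $1-n^{-2}$,*
$$\sqrt{R(\hat h_T)}\le\min_{h\in\mathcal H}\sqrt{R(h)}+\frac{\Gamma_n}{\sqrt T}.$$

*(b) With probability at least $1-n^{-1}$,*
$$\sqrt{M_n(\hat h_T)}\le\sqrt{M^*}+\frac{\Gamma_n}{\sqrt T}
\qquad\text{and}\qquad
\|\hat m_{\hat h_T}-m\|\le\min_{h\in\mathcal H}\|\hat m_h-m\|+\frac{\Gamma_n}{\sqrt T}.$$

*(c) The responses to be read are determined by the covariates and the random draws. For every design, their expected number is at most $\Gamma_nT$.*

*(d) For the Gaussian kernel and a sorted file, there is an implementation satisfying (a)–(c) with expected computing time at most $\Gamma_n|\mathcal H|T$.*

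**Corollary 4.1.** *Under A1–A4, let $\eta>0$ and let $T$ be a power of two with $\Gamma_n^2/(\eta^2M^*)\le T\le n$. Then $M_n(\hat h_T)\le(1+\eta)^2M^*$ with probability at least $1-n^{-1}$.*

Thus, if $M^*\asymp n^{-\beta}$ with $0<\beta<1$, a suitable budget of $n^{\beta}$ times a power of $\log n$ gives $M_n(\hat h_T)/M^*\to1$ in probability. The rate of the optimal bandwidth is never used.

Barreiro-Ures et al. (2021a) raise the extension of bagged selection to the local linear estimator. The design-conditional part of our theorem extends to general local smoothers.

**Theorem 4.2.** *Fix a design in $[0,1)^d$ and assume A4. Let the $Y_i\in[0,1]$ be independent, with means $m_i$ and variances at least $\sigma_0^2$. Consider leave-one-out fits $\sum_jw_{ij}(h)Y_j$, with risk $R(h)$, whose weights do not depend on the responses. Suppose that, for every $h\in\mathcal H$, every $h$-cell $Q$ and every $i\in Q$, the weights vanish outside $B(Q)\setminus\{i\}$ and*
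$$\sum_jw_{ij}=1,\qquad\sum_j|w_{ij}|\le L,\qquad\max_j|w_{ij}|\le L/|Q|.\tag{3}$$
*In Step 1, let $\tilde a_i^b$ be $(|B_b|/r_b)\sum_tw_{ij_t}(b)Y_{j_t}$ clipped to $[-L-1,L+1]$, where the $j_t$ are the training draws. Then parts (a) and (c) of Theorem 4.1 hold, with constants depending also on $L$.*

Two examples satisfy these conditions.

- Local polynomial fits with a bounded, compactly supported kernel satisfy them when every cube of side $h$ holds $O(nh^d)$ points and the leave-one-out moment matrices, normalized by $nh^d$, have eigenvalues bounded below. The weights are then $O\{(nh^d)^{-1}\}$ on $O(nh^d)$ points.
- The $k$-nearest neighbour rule on the line satisfies them for any distinct covariates. Build the cells from the points $(\operatorname{rank}X_i-1)/n$ and take $h=k/n$.

## 5 Choosing the subsample size

Corollary 4.1 expresses the budget through the unknown $M^*$. Inequality (1) provides an observable substitute. Let $\bar n(h)=n/J(h)$ be the mean number of observations per $h$-cell. It depends only on the covariates and the level, so its $O(\log n)$ values can be stored with the file.

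Enlarge $\Gamma_n\ge1$ if necessary, so that (1) reads
$$1/\bar n(h)\le\Gamma_n^2R(h).\tag{4}$$
Given a tolerance $\eta\in(0,1]$ and such a $\Gamma_n$, which requires a lower bound for $\sigma_0$, proceed as follows.

*Step 1.* Set $T=1$.

*Step 2.* Compute $\hat h_T$.

*Step 3.* If $T\ge4\Gamma_n^4\bar n(\hat h_T)/\eta^2$ or $T>n/2$, return $\hat h=\hat h_T$. Otherwise double $T$ and go to Step 2.

**Corollary 5.1.** *Assume A1–A4. Put $R^*=\min_{\mathcal H}R$ and $\bar n^*=\max\{\bar n(h):h\in\mathcal H,\ R(h)\le4R^*\}$. For every design, with conditional probability at least $1-n^{-1}$, the procedure stops with $T\le8\Gamma_n^4\bar n^*/\eta^2$ and*
$$\sqrt{R(\hat h)}\le(1+\eta)\sqrt{R^*}+\Gamma_n\sqrt{2/n}.$$

Up to logarithms and the factor $\eta^{-2}$, the final budget is at most the mean occupancy of one cell at a nearly optimal bandwidth. If $J(h)\asymp h^{-d}$ and $R(h)\asymp h^4+(nh^d)^{-1}$ on a grid containing a bandwidth of order $n^{-1/(4+d)}$, then $\bar n^*\asymp1/R^*$. In general, $\bar n^*$ can exceed $1/R^*$.

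We now show that smaller budgets do not suffice. Let $K$ be Gaussian, let $X$ be uniform on $[0,1)^d$, and let $Y$ be Bernoulli given $X$. With integrals over the unit cube, define
$$\mathcal K_hm(x)=\frac{\int K\{(x-y)/h\}m(y)\,dy}{\int K\{(x-y)/h\}\,dy},$$
$$\delta_n(m)=\inf_{0<h\le1}\Big\{\sup_{g\le h}\|\mathcal K_gm-m\|+(nh^d)^{-1/2}\Big\}.$$
The quantity $\delta_n(m)$ is the usual bias–variance rate at $m$.

**Theorem 5.1.** *In this setting, let $\mathcal H$ satisfy A4 and contain all powers of $1/2$ in $[n^{-1/d},1]$. There are $c_0,C_0>0$, depending only on $d$ and $\alpha$, with the following property. Let $m_0$ take values in $[1/4,3/4]$, and let*
$$C_0\big\{\delta_n(m_0)+\sqrt{(\log n)/n}\big\}\le\theta\le1/8 .$$
*Let $\hat h\in\mathcal H$ be a possibly randomized selector that sees all the covariates and satisfies one of these conditions:*

*(a) it chooses responses sequentially in any way, and under $m_0$ it reads at most $c_0/\theta^2$ of them on average;*

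*(b) it reads responses only from a set of at most $c_0\sqrt n/\theta$ indices of the unsorted sample, drawn independently of the data.*

*Then there is a regression function $m$ with $\sup|m-m_0|\le\theta$ for which $M^*\le\theta^2$ and*
$$\Pr\Big\{\sqrt{M_n(\hat h)}\ge\sqrt{M^*}+c_0\theta\Big\}\ge2/5 .$$

All these models satisfy A2 and A3 with $\sigma_0^2=7/64$.

Take $m_0$ constant and $T\le cn/\log n$. Part (a) shows that the order $T^{-1/2}$ in Theorem 4.1(b) cannot be improved. Part (b) gives the larger order $\min(1,\sqrt n/T)$. It applies to ordinary bagging with $Nr\le T$, whatever rule is used to combine and rescale the subsample results into a grid value.

Next take $m_0$ twice continuously differentiable and constant near the boundary, so that $\delta_n(m_0)=O(n^{-2/(4+d)})$. To have excess root error $o(n^{-2/(4+d)})$ uniformly near $m_0$, any selector needs at least order $n^{4/(4+d)}$ responses. Data-independent subsampling needs at least order $n^{(8+d)/(8+2d)}$. The perturbations used in the proof are not smooth, so cheaper selectors remain possible when smoothness is known in advance.

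## 6 Discussion

Under A1–A4, bandwidth selection can use a small part of the responses and still adapt to an arbitrary design and regression function. The subsamples have to be placed using the covariates. The number of responses needed is then governed by the accuracy sought, and the sample size enters only through logarithms.

The results have several limitations. The logarithmic factors have not been optimized and their exponent grows with $d$, whereas the additive bounds of Blum and Hu (2018) and Backurs et al. (2020) on the number of responses do not grow exponentially with the dimension. No numerical study is reported, and no gain is claimed at moderate sample sizes. The guarantees concern the risk at the selected bandwidth, not its distance to a minimizer, which need not be unique. The costs refer to selection only, since $\hat m_{\hat h_T}$ is the full-sample estimator.

We do not know whether A3 can be removed, or whether the same order holds for strongly anisotropic bandwidths or for nearest neighbours in several dimensions.

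## Appendix. Proofs of the theoretical results

We use three standard tools.

**(T1)** Let the $\varepsilon_i$ be independent and centred, with $|\varepsilon_i|\le1$. For a fixed vector $u$, a fixed matrix $G$ and $t\ge1$, the inequalities of Hoeffding and of Hanson and Wright (Rudelson and Vershynin, 2013) give
$$\Pr(|u^\top\varepsilon|>t|u|)\le2e^{-t^2/2},\qquad
\Pr\big(|\varepsilon^\top G\varepsilon-E\varepsilon^\top G\varepsilon|>t\|G\|_F\big)\le2e^{-ct}.$$

**(T2)** If each of $s$ independent variables lies in an interval with probability at least $3/4$, their median does so with probability at least $1-e^{-s/8}$.

**(T3)** For martingale differences $\pi_j$ and $q\ge2$, we have $\|\sum\pi_j\|_{L^q}\le(q-1)\|(\sum\pi_j^2)^{1/2}\|_{L^q}$ (Burkholder, 1988). For $\xi_j\ge0$, a filtration $(\mathcal F_j)$ and $q\ge1$, we have $\|\sum E(\xi_j\mid\mathcal F_j)\|_{L^q}\le q\|\sum\xi_j\|_{L^q}$. This is the dual of Doob's maximal inequality.

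### Proof of Lemma 3.1

(i) A cube $P$ of level $l$ equals $P(Q)$ for at most one cell. If $P=P(Q)$ has a smaller level, then $Q$ lies in a child of $P$ containing exactly one design point, so there are at most $2^d$ such cells. At each of the $l+1$ levels, a given point belongs to $P^+$ for at most $(2\lambda+1)^d$ cubes $P$. This proves (i).

(ii) We first show the following fact.

> (∗) Let $P$ have level at most $l$ and contain a point used by the estimator. Then, at any $x\in P$, every point outside $P^+$ has weight at most $n^{-3}$.

The side $\delta$ of $P$ exceeds $h/2$, and points outside $P^+$ are at distance at least $\lambda\delta$ from $x$. For a compactly supported kernel their weight is zero when $n$ is large. For the Gaussian kernel, comparison with the point in $P$ bounds the weight by
$$\exp\{-(\lambda^2-d)\delta^2/(2h^2)\}\le\exp\{-(\lambda^2-d)/8\}\le n^{-3}.$$

Since $P(Q)$ contains an index other than $i$, (∗) gives the bound outside $B(Q)$. Inside $B(Q)$, restricting the denominator can only increase a weight. If $|Q|\ge2$, the restricted denominator is at least $c(|Q|-1)$, so $w_{ij}\le C/|Q|$. If $|Q|=1$, this bound is trivial.

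By (i), each column sum of $W$ is at most $CA+1$. Each row sum is at most one, so Schur's test gives $\|W\|_{\rm op}^2\le CA+1$.

(iii) Put $\nu=\sum_Q|Q|/|B(Q)|$. Call a cell *crowded* if $|Q|\ge2$, and let $J_2$ be the number of crowded cells.

Starting from a crowded cell, move to a cell in its window with at least twice as many points, and repeat as long as possible. After at most $\log_2n$ moves we reach a crowded cell $Q'$ with
$$|Q'|/|B(Q')|\ge\tfrac12(2\lambda+1)^{-d}.$$
Each $Q'$ is reached from at most $(2\lambda\log_2n+1)^d$ cells. Hence $J_2\lesssim\nu$.

By (i), at most $AJ_2$ other cells have a crowded cell in their window. Let $J_1$ count the remaining cells. For each of them, $|B(Q)|$ equals the number of cells in $B(Q)$. By (i), these window sizes sum to at most $AJ$. The Cauchy–Schwarz inequality gives $J_1^2\le AJ\nu$. Therefore
$$J\le(1+A)J_2+\sqrt{AJ\nu},$$
which implies $J\lesssim\nu$. ∎

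### Proof of Lemma 3.2

Write $m$ also for the vector $(m_i)$, and put $\beta=Wm-m$. Then
$$nR(h)=\sum_i\Big\{\beta_i^2+\sum_jW_{ij}^2\sigma^2(X_j)\Big\}\ge|\beta|^2+\sigma_0^2\|W\|_F^2 .\tag{5}$$
Let $i\in Q$. If row $i$ of $W$ is nonzero, at least half of its mass lies in $B(Q)$, so $\sum_jW_{ij}^2\ge1/(4|B(Q)|)$. If the row is zero, then $\beta_i^2=m_i^2\ge\sigma_0^4$, because $Y\in[0,1]$ implies $\sigma^2\le m$. In both cases the $i$th summand in (5) is at least $c/|B(Q)|$. Lemma 3.1(iii) now gives (1).

Put $G=W^\top W-2W$. Since $W$ has zero diagonal,
$$nCV(h)-|\varepsilon|^2-nR(h)=2\beta^\top(W-I)\varepsilon+\varepsilon^\top G\varepsilon-E(\varepsilon^\top G\varepsilon\mid X_1,\dots,X_n).$$
By (T1) and Lemma 3.1(ii), the right side is $\lesssim|\beta|+\|W\|_F$ in absolute value with high probability. Together with (5), this proves (2). ∎

### Proof of Lemma 3.3

Deleting observation $j$ changes a Nadaraya–Watson fit by at most the weight of $j$. By exchangeability,
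$$\big|\sqrt{M_n(h)}-\sqrt{M_{n-1}(h)}\big|\le\Big(E\int W_n^2\,d\mu\Big)^{1/2}\le\Big(E\int W_n\,d\mu\Big)^{1/2}\le n^{-1/2}.\tag{6}$$

*A moment inequality.* We need an inequality of the type studied by Boucheron et al. (2005). Let $F\ge0$ be a bounded function of the sample. Let $F^{(j)}$ be bounded and not depend on observation $j$, and put $V=\sum_j(F-F^{(j)})^2$.

Write $E_j$ for expectation given the first $j$ observations. The martingale differences of $F$ are $\pi_j=(E_j-E_{j-1})(F-F^{(j)})$, so
$$\pi_j^2\le2(E_j+E_{j-1})(F-F^{(j)})^2 .$$
By (T3),
$$\|F-EF\|_{L^q}\le\sqrt2\,q^{3/2}\|V\|_{L^{q/2}}^{1/2}.$$
Take $q=p\lambda$ with $p\ge2$ fixed, and suppose that
$$\|V\|_{L^{q/2}}\lesssim\|F\|_{L^q}+1.\tag{7}$$
Solving the resulting quadratic inequality gives $\|F-EF\|_{L^q}\lesssim\sqrt{EF}+1$. By Markov's inequality,
$$\|F\|_{L^q}\lesssim EF+1,\qquad\text{and}\qquad|\sqrt F-\sqrt{EF}|\lesssim1\ \text{ with probability at least }1-n^{-p}.\tag{8}$$
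In view of (6), it remains to verify (7) for $F=nR(h)$ and for $F=n\|\hat m_h-m\|^2$.

*The case $F=nR(h)$.* Let $e_i=\hat m_h^{(-i)}(X_i)-m_i$ and $\Phi=\sum_ie_i^2$. Let $\Phi^{(j)}$ be the same sum computed from the sample without observation $j$. Then
$$|\Phi-\Phi^{(j)}|\le e_j^2+2\sum_iW_{ij}|e_i|+\sum_iW_{ij}^2 .$$
Since $|e_j|\le1$, Lemma 3.1(ii) gives $\sum_j(\Phi-\Phi^{(j)})^2\lesssim\Phi+\|W\|_F^2$. Take $F^{(j)}=E(\Phi^{(j)}\mid X_1,\dots,X_n)$. Jensen's inequality and (5) give $V\lesssim F$, so (7) holds.

*The case $F=n\|\hat m_h-m\|^2$.* Let $F^{(j)}=n\|\hat m_h^{(-j)}-m\|^2$ and $\kappa=\max_jn\int W_j\,d\mu$. We have
$$|F-F^{(j)}|\le n\int W_j\big(2|\hat m_h-m|+W_j\big)\,d\mu .$$
By the Cauchy–Schwarz inequality and $\sum_jW_j\le1$,
$$V\le\kappa\Big(8F+2n\int\max_jW_j\,d\mu\Big).$$

Let $\Omega$ be the event that $n\mu(P)\le2|P|+16\lambda^3$ for every dyadic cube of level at most $l$. There are polynomially many such cubes, so Chernoff's bound gives $\Pr(\Omega^c)\le\exp(-\lambda^3)$.

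Partition $[0,1)^d$ into the $h$-cells and the maximal empty dyadic cubes of level at most $l$. Each empty piece is a child of an occupied cube, so there are $\lesssim J(h)$ pieces. On $\Omega$, an empty piece has $n\mu\lesssim1$. A cell $Q$ has $n\mu(Q)\lesssim|Q|$, and $\max_jW_j\le C/|Q|$ on it. Each piece therefore contributes $\lesssim1$ to $n\int\max_jW_j\,d\mu$.

Apply (∗) to each cell and to the parent of each empty piece. It shows that a given $W_j$ exceeds $n^{-3}$ on at most $A$ pieces. Hence $\kappa\lesssim1$ on $\Omega$.

By (1), it follows that $V\lesssim F+nR(h)$ on $\Omega$. By (8) for the first case, and by (6),
$$\|nR(h)\|_{L^q}\lesssim nM_{n-1}(h)+1\lesssim EF+1 .$$
Finally, $V\le n^3$ always, and $n^3\Pr(\Omega^c)^{2/q}\le1$ for large $n$. This proves (7). ∎

### Proof of Lemma 4.1

Fix $b$, and drop it from $w$, $a$, $\tilde a$, $\gamma$, $B$ and $r$. Let $j_1,\dots,j_r$ be the training draws. For $i\in Q$, put
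$$\xi_i=\tilde a_i-a_i,\qquad S_i=\frac{|B|}r\sum_tw_{ij_t},\qquad U_i=\frac{|B|}r\sum_tw_{ij_t}(Y_{j_t}-a_i).$$
If row $i$ of $w$ is zero, then $\xi_i=U_i=0$. Otherwise $E^*S_i=1$ and $E^*U_i=0$, and both variances are at most
$$\frac{|B|}r\sum_jw_{ij}^2\le\frac{|Q_b|}k\cdot\frac C{|Q_b|}=\frac Ck .$$
The identity $S_i\xi_i=U_i$ holds even when $S_i=0$. Thus
$$\xi_i=U_i+\xi_i(1-S_i).\tag{9}$$
Since $|\xi_i|\le1$, (9) gives the first bound below. The second then follows by the Cauchy–Schwarz inequality:
$$E^*\xi_i^2\le C/k,\qquad E^*|\xi_i-U_i|\le C/k.\tag{10}$$

Now expand
$$\|\tilde a-Y\|_Q^2-\|a-Y\|_Q^2=\|\xi\|_Q^2+2\langle\xi-U,a-Y\rangle_Q+2\langle U,a-Y\rangle_Q .$$
By (10), the first two terms have absolute expectation at most $C/k$. In the last term, $\langle U,a-Y\rangle_Q=(|B|/r)\sum_t\gamma_{j_t}$. This has mean zero and variance at most $k^{-1}|Q_b|\sum_j\gamma_j^2\le\rho_Q/k$.

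Put $\tilde\Delta=\|\tilde a^h-Y\|_Q^2-\|\tilde a^g-Y\|_Q^2$. We have shown that
$$E^*|\tilde\Delta-\Delta_Q|\le C\big(\sqrt{\rho_Q/k}+1/k\big).$$
Given the training draws, $D_k(Q)$ has mean $\tilde\Delta$ and variance at most $4\|\tilde a^h-\tilde a^g\|_Q^2/k$. By (10), the expectation of this variance is at most $C(\rho_Q+1/k)/k$. The lemma follows. ∎

### Proof of Lemma 4.2

Let $\psi(z)=\operatorname{sign}(z)(|z|-\tau)_+$. If $|z-\Delta|\le\tau$, then $\psi(z)$ lies between $0$ and $\Delta$, and within $2\tau$ of $\Delta$. Since $\psi$ is 1-Lipschitz, for all $z$ and $\Delta$,
$$|\psi(z)-\Delta|\le\min(|\Delta|,2\tau)+(|z-\Delta|-\tau)_+ .\tag{11}$$

By Lemma 4.1, Markov's inequality and (T2), the median $z$ of Step 2 satisfies
$$|z-\Delta_Q|\le4C\big(\sqrt{\rho_Q/k}+1/k\big)$$
except with probability $e^{-s/8}\le n^{-2}$. For large $n$ we have $\lambda\ge4C$. Apply (11) with $\tau=\lambda/k$, and use $\min(|\Delta_Q|,2\tau)\le\sqrt{2\tau\rho_Q}$. On the same event,
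$$|Z_k(Q)-\Delta_Q|\le(\sqrt{2\lambda}+4C)\sqrt{\rho_Q/k}.$$
Off that event the error is at most 2. If $Q$ is drawn with probability $|Q|/n$, it follows that
$$E^*\{Z_k(Q)-\Delta_Q\}^2\lesssim\rho/k+n^{-2}.\tag{12}$$
This also holds for $k=1/2$, since $\Delta_Q^2\le|\Delta_Q|\le\rho_Q$.

The expectations in Step 3 telescope, so $E^*\bar Z=E^*Z_T(Q)$. By Lemma 3.1(ii),
$$E^*\Delta_Q=CV(h)-CV(g)+O(n^{-2}).$$
By (12), the squared bias of $\bar Z$ is therefore $\lesssim\rho/T+n^{-2}$. By independence and (12), its variance is
$$\lesssim\sum_k\frac kT\Big(\frac\rho k+n^{-2}\Big)\lesssim\frac\rho T+n^{-2}.$$
Markov's inequality and (T2) complete the proof. ∎

### Proof of Lemma 4.3

Condition on the design. Fix $Q$ and $b$, let $\beta=W(b)m-m$, and put $t=t_Q^b=\|\beta\|_Q^2+1/|Q|$. Write
$$e=a-m=(wm-m)+w\varepsilon .$$
Lemma 3.1(ii) gives $\|wm-m\|_Q^2\le Ct$ and
$$\sum_jw_{ij}^2\le C/|Q_b|\le C/|Q|\qquad(i\in Q).\tag{13}$$
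The bounds below hold with high probability, simultaneously over all indices and cells.

By (T1) and (13), $|(w\varepsilon)_i|\lesssim|Q|^{-1/2}$ for $i\in Q$. Hence $\|e\|_Q^2\lesssim t$.

The quadratic form $\sum_{i\in Q}\sum_jw_{ij}\varepsilon_i\varepsilon_j$ has mean zero, and by (13) its matrix has bounded Frobenius norm. Thus (T1) gives
$$|\langle e,\varepsilon\rangle_Q|\lesssim\|wm-m\|_Q\,|Q|^{-1/2}+|Q|^{-1}\lesssim t .$$
We have $a^h-a^g=e^h-e^g$ and
$$\Delta_Q=\|e^h\|_Q^2-\|e^g\|_Q^2-2\langle e^h-e^g,\varepsilon\rangle_Q .$$
The first two terms of $\rho_Q$ are therefore $\lesssim t_Q^h+t_Q^g$.

For the last term, use the identity
$$(Y_j-a_i)(a_i-Y_i)=(Y_j-a_i+\varepsilon_i)e_i-Y_j\varepsilon_i+m_i\varepsilon_i .$$
Multiply by $w_{ij}$ and average over $i\in Q$. Apply the Cauchy–Schwarz inequality to the first term and (T1) to the other two. With $w_{\cdot j}$ denoting column $j$, this yields
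$$|\gamma_j|\lesssim\|w_{\cdot j}\|_Q\big(\|e\|_Q+|Q|^{-1/2}\big)\lesssim\|w_{\cdot j}\|_Q\sqrt t .$$
By (13), $|Q_b|\sum_j\|w_{\cdot j}\|_Q^2\le C$. Hence $|Q_b|\sum_j\gamma_j^2\lesssim t$.

We have shown that $\rho_Q\lesssim t_Q^h+t_Q^g$. Summing over cells and using (1) and (5),
$$n\rho\lesssim|\beta^h|^2+|\beta^g|^2+J(h)\lesssim nR(h)+nR(g).\qquad∎$$

### Proof of Theorem 4.1 and Corollary 4.1

(a) By (1), $1/n\lesssim\sqrt{R(h)/n}$. Combine (2), Lemmas 4.2 and 4.3, and $T\le n$. With high probability, for all $h<g$ in $\mathcal H$,
$$\big|\hat\Delta(h,g)-\{R(h)-R(g)\}\big|\le\delta\big\{\sqrt{R(h)}+\sqrt{R(g)}\big\},\qquad\delta\lesssim T^{-1/2}.\tag{14}$$
This uses only a union bound, so sharing draws between pairs is harmless.

On the event (14), the winner of any comparison has root risk at most $\delta$ above that of the loser. The smallest root risk among the survivors thus grows by at most $\delta$ in each round. There are $O(\log n)$ rounds, which proves (a).

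(b) This follows from (a) and Lemma 3.3, which holds simultaneously over $\mathcal H$. Corollary 4.1 is then immediate.

(c) No draw depends on a response. For the cell $Q$ of a uniformly drawn index, $Q_b$ is selected with probability $|Q_b|/n$. Lemma 3.1(i) gives
$$E^*(|B_b|/|Q_b|)\le A.$$
Hence $D_k(Q)$ uses $\lesssim k$ draws on average, and $\hat\Delta(h,g)$ uses $\lesssim T$. There are $O\{(\log n)^2\}$ pairs of levels, which proves (c).

(d) In the sorted file, the block of a dyadic cube is found by binary search. Locating $Q_b$, $P(Q_b)$ and the at most $(2\lambda+1)^d$ blocks forming $B_b$ therefore takes time $\lesssim1$, as does each draw.

It remains to compute the $k$ fits of Step 1 in time $\lesssim k+r_b$. If $|Q_b|=1$, there is only one evaluation point and direct summation suffices.

Otherwise $P(Q_b)=Q_b$, and we use the expansion behind the fast Gauss transform (Greengard and Strain, 1991). Let $x_0$ be a corner of $Q_b$, and put $u=(X_i-x_0)/b$ and $v=(X_j-x_0)/b$. Then
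$$K(u-v)=e^{-|u|^2/2}e^{-|v|^2/2}e^{u\cdot v},\qquad|u\cdot v|\le z:=d(\lambda+1).$$
Replace $e^{u\cdot v}$ by its Taylor polynomial of degree $p=\lceil C\lambda\rceil$. For $C$ large, the relative error is at most $e^{2z}z^{p+1}/(p+1)!\le n^{-3}$.

The resulting kernel is a sum of $\lesssim1$ products of a function of $u$ and a function of $v$. The sums over the training draws can therefore be computed once and reused at every validation point. The copies of $i$ are removed by subtracting their terms.

Each fit changes by $O(n^{-3})$. Medians and thresholding are 1-Lipschitz in the maximum norm, so $\hat\Delta$ changes by $\lesssim n^{-3}$, and (14) is preserved. Each of the $|\mathcal H|-1$ comparisons takes time at most a polylogarithmic multiple of the total number of draws. The bound in (c) completes the proof. ∎

### Proof of Theorem 4.2

Take $W=w$. Parts (i) and (iii) of Lemma 3.1 do not involve the weights. By (3) and part (i), the absolute row and column sums of $w$ are at most $L$ and $LA$, so $\|w\|_{\rm op}\lesssim1$. For $i\in Q$, (3) also gives
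$$1/|B(Q)|\le\sum_jw_{ij}^2\le L^2/|Q| .$$
These are the properties used to prove Lemma 3.2 and (13).

In Lemma 4.1, redefine
$$U_i=\frac{|B|}r\sum_tw_{ij_t}Y_{j_t}-a_i,\qquad\gamma_j=Y_j\langle w_{\cdot j},a-Y\rangle_Q .$$
Then $E^*U_i=0$ and $E^*U_i^2\le C/k$. Since $|a_i|\le L$, clipping occurs only if $|U_i|>1$. Hence $|\xi_i|\le|U_i|$ and $|\xi_i-U_i|\le U_i^2$, which gives (10).

The variable $\langle U,a-Y\rangle_Q$ is $(|B|/r)\sum_t\gamma_{j_t}$ minus its mean, so its variance bound is unchanged. All fits are bounded by $L+1$, so Lemmas 4.1 and 4.2 follow with new constants.

In Lemma 4.3 we now have $|\gamma_j|\le|\langle w_{\cdot j},e\rangle_Q|+|\langle w_{\cdot j},\varepsilon\rangle_Q|$, which gives the same bound for $\gamma_j$. The proofs of Theorem 4.1(a) and (c) use nothing further. ∎

### Proof of Corollary 5.1

With conditional probability at least $1-n^{-1}$, Theorem 4.1(a) holds for all powers of two $T\le n$. Work on this event.

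If the first stopping condition holds, (4) gives $\Gamma_n/\sqrt T\le(\eta/2)\sqrt{R(\hat h_T)}$. Hence
$$\sqrt{R(\hat h_T)}\le(1-\eta/2)^{-1}\sqrt{R^*}\le(1+\eta)\sqrt{R^*}.$$
If the second condition holds, then $\Gamma_n/\sqrt T\le\Gamma_n\sqrt{2/n}$. This proves the risk bound.

Suppose that the procedure reaches the first power of two $T\ge4\Gamma_n^4\bar n^*/\eta^2$. Applying (4) at a minimizer of $R$ gives $\Gamma_n/\sqrt T\le\sqrt{R^*}/2$. Thus $R(\hat h_T)\le4R^*$, so $\bar n(\hat h_T)\le\bar n^*$ and the procedure stops. ∎

### Proof of Theorem 5.1

Here $c_1\ge1$, $c_2$, $c_3$ and the constants in $\asymp$ depend only on $d$.

*Two risk bounds.* For $h\le1$, the denominator of $\mathcal K_hm(x)$ is at least $ch^d$. Use identity (9) with $\xi=\hat m_h(x)-\mathcal K_hm(x)$ and with the kernel sums divided by $n$ times this denominator. The corresponding $U$ and $1-S$ have mean zero and variance at most $C/(nh^d)$. Hence $E\xi^2\le C/(nh^d)$, and for every $m$,
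$$\big|\sqrt{M_n(h)}-\|\mathcal K_hm-m\|\big|\le c_1(nh^d)^{-1/2}.\tag{15}$$

Next, suppose that $h_1\le1$ and $nh_1^d\ge1$. We claim that under $m_0$,
$$\sqrt{M_n(h)}\ge c_2(nh_1^d)^{-1/2}\qquad\text{for all }h\le h_1.\tag{16}$$
We have $M_n(h)\ge\frac3{16}E\int\sum_jW_j^2\,d\mu$. Also
$$\sum_jW_j(x)^2=\exp\{\phi(2t)-2\phi(t)\},\qquad\phi(t)=\log\sum_je^{-t|x-X_j|^2},\quad t=\frac1{2h^2}.$$
Since $\phi$ is convex, this is nonincreasing in $h$. It suffices to consider $h=h_1$.

At $h_1$, let $\Sigma_1$ and $\Sigma_2$ be the sums of the kernel values and of their squares, so that $\Sigma_2\le\Sigma_1$. Then $E\Sigma_2\ge cnh_1^d$ and $E\Sigma_1^3\le C(nh_1^d)^3$. The Cauchy–Schwarz inequality gives
$$E(\Sigma_2/\Sigma_1^2)\ge(E\Sigma_2)^2/E\Sigma_1^3,$$
which proves (16).

*Perturbations.* Let $\omega\ge1$ be a power of two, and divide $[0,1)^d$ into $\omega^d$ equal cubes $P$. For signs $\zeta=(\zeta_P)$, let $\varphi_\zeta$ equal $\zeta_P$ on the half of $P$ with smaller first coordinate, and $-\zeta_P$ on the other half. Then $\|\varphi_\zeta\|=1$, and for $h\le1$,
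$$\|\mathcal K_h\varphi_\zeta-\varphi_\zeta\|\le c_3\sqrt{\omega h},\qquad\|\mathcal K_h\varphi_\zeta\|\le c_3/(\omega h).\tag{17}$$
The first bound follows from Jensen's inequality, because a translation by $z$ changes $\varphi_\zeta$ on a set of measure at most $C\omega|z|$. For the second, integrate by parts in the first coordinate. The primitive of $\varphi_\zeta$ is bounded by $1/\omega$ and vanishes at both ends, while the derivative of the kernel has absolute integral at most $Ch^{d-1}$.

Fix a power of $1/2$, denoted $u_0\le1$, with $c_3\sqrt{u_0}\le1/16$, and put $u_1=\max(1,4c_3)$. Let $h_0$ be the smallest power of $1/2$ with $c_1(nh_0^d)^{-1/2}\le\theta/16$. Set
$$\omega=u_0/h_0,\qquad h_1=u_1/\omega,\qquad m_\zeta=m_0+\theta\varphi_\zeta .$$
Then $nh_0^d\asymp nh_1^d\asymp\theta^{-2}$ and $\omega^d\asymp n\theta^2$. For $C_0$ large, we have $h_0\in\mathcal H$, $\omega\ge1$ and $h_0\le h_1\le1$.

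*Small bandwidths fail under $m_0$.* Write $\delta_n=\delta_n(m_0)$, and let $h'$ attain the infimum defining it within a factor of 2. Since $(nh_0^d)^{-1/2}\asymp\theta\ge C_0\delta_n$, we have $h'\ge h_0$ for $C_0$ large.

Round $h'$ down to a power of $1/2$ and use (15). This shows that $\sqrt{M^*}\le C\delta_n$ under $m_0$. By (16), for $C_0$ large, every $h\le h_1$ satisfies $\sqrt{M_n(h)}\ge\sqrt{M^*}+c\theta$. Also $M^*\le\theta^2$.

*Large bandwidths fail under most $m_\zeta$.* Put $b_h=\mathcal K_hm_0-m_0$. As $h_0\le h'$, we have $\|b_{h_0}\|\le2\delta_n\le\theta/16$. By (15) and (17), $\sqrt{M^*}\le\sqrt{M_n(h_0)}\le\theta/4$ under every $m_\zeta$.

Call $\zeta$ *good* if $\int\varphi_\zeta b_h\le\|b_h\|/2$ for all $h\in\mathcal H$. For independent uniform signs, Hoeffding's inequality shows that $\zeta$ fails to be good with probability at most $n^\alpha\exp(-\omega^d/8)$. This is below $1/10$ for $C_0$ large.

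For good $\zeta$,
$$\|b_h-\theta\varphi_\zeta\|^2\ge\|b_h\|^2-\theta\|b_h\|+\theta^2\ge3\theta^2/4 .$$
By (15) and (17), every $h\in\mathcal H$ with $h>h_1$ then satisfies
$$\sqrt{M_n(h)}\ge\Big(\frac{\sqrt3}2-\frac14-\frac1{16}\Big)\theta\ge\frac\theta2\ge\sqrt{M^*}+\frac\theta4 .$$

*The selector cannot distinguish the two cases.* Let $\mathbb P_0$ and $\mathbb P_\zeta$ be the laws of everything that the selector sees, including its own randomization. Let $\bar{\mathbb P}$ be the average of the $\mathbb P_\zeta$. Let $T$ be the bound on the number of responses in condition (a) or (b).

Under (a), each new response contributes at most $10\theta^2$ to the Kullback–Leibler divergence. The chain rule gives
$$\mathrm{KL}(\mathbb P_0,\mathbb P_\zeta)\le10T\theta^2\le10c_0 .$$

Under (b), we use the second-moment method (Ingster and Suslina, 2003). Condition on the set of indices. The likelihood ratio of one record in the set is
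$$1+\theta\varphi_\zeta(X)\frac{Y-m_0(X)}{m_0(X)\{1-m_0(X)\}}.$$
The other covariates have the same law in all the models. Put $v_P=\int_P\{m_0(1-m_0)\}^{-1}\le\frac{16}3\omega^{-d}$. With $\zeta'$ an independent copy of $\zeta$,
$$1+\chi^2(\bar{\mathbb P},\mathbb P_0)\le E\exp\Big(T\theta^2\sum_Pv_P\zeta_P\zeta_P'\Big)\le\exp\big(15T^2\theta^4/\omega^d\big)\le\exp(Cc_0^2).$$

In either case, for $c_0$ small, the total variation distance between $\mathbb P_0$ and $\bar{\mathbb P}$ is at most $1/10$. Therefore
$$\mathbb P_0(\hat h\le h_1)+\bar{\mathbb P}(\hat h>h_1)\ge9/10 .$$
If the first term is at least $2/5$, take $m=m_0$. Otherwise the second term exceeds $1/2$, so $\mathbb P_\zeta(\hat h>h_1)\ge2/5$ for some good $\zeta$. In that case take $m=m_\zeta$. ∎
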